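# Worst-case Consensus Time for Discrete-time Oscillators over Balanced Time-varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how long at most $N$ identical, single-input, neutrally stable agents may take to reach state consensus under the standard static protocol. The graphs are balanced with bounded weighted degrees, and their edges of gain above a fixed threshold connect the agents in every window of a fixed length $T_{\rm c}\ge2$. No dwell time is imposed. For single integrators the worst-case time is known to be of order $N^2$. We show that for harmonic oscillators it is $N^{4+o(1)}$ at almost every frequency. For every irrational $\alpha$, the upper growth exponent at frequency $\pi\alpha$ is exactly twice the irrationality exponent of $\alpha$, and no static gain chosen independently of $N$ improves it. For agents of even order $n$ and almost all frequencies, the time lies between $N^{4-o(1)}$ and $N^{n+2+o(1)}$.

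**Index Terms**—Discrete-time multi-agent systems, consensus time, time-varying graph, Diophantine approximation

## I. Introduction

The speed of consensus is well understood for single integrators. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [1] proved that averaging over balanced, uniformly connected graphs takes order $N^2$ steps in the worst case, when the window length and the smallest weight are fixed. Less is known for multi-agent systems (MASs) with fewer inputs than states. Neutrally stable agents were synchronized over fixed graphs in [2], and over switching graphs with a dwell time in [3]. Exponential convergence was established in [4], and [5] is a recent continuous-time result. These works do not determine the order of the consensus time in $N$.

Zhang, Chen and Gu [6] replaced the dwell time by a uniform observability condition, using a positive real property of the feedback gain. They exhibited four oscillators that never agree because the graph switches in harmony with them, and they argued that such harmony is exceptional.

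This leaves a quantitative question: when exact harmony is impossible, how much delay can approximate harmony cause? We answer it for the harmonic oscillator, with the protocol and graph assumption of [6], a fixed window length $T_{\rm c}\ge2$, and a fixed threshold on the edge gains. The worst-case time is $N^{4+o(1)}$ at almost every frequency, against $O(N^2)$ under a dwell time of two steps. The lower bound comes from a round-robin tournament. The main work is to show that no graph sequence has a larger exponent. For agents with several oscillatory modes we obtain polynomial bounds at almost all frequencies, which do not match. We know of no earlier polynomial bound for such agents over this class of graphs.

Section II defines the consensus time. Section III gives the lower bound and a converse to the positive real condition of [6]. Section IV gives the upper bound, and Section V concludes. Transposition is written $M'$, the norm is Euclidean, $\mathrm i=\sqrt{-1}$, and $\mathbb B(\xi,\rho)$ is a closed ball. Positive constants $c,C$ may depend on the fixed data, but not on $N$ or the graph sequence. The *irrationality exponent* of an irrational $\alpha$ is
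$$\omega(\alpha):=\sup\{\nu:\ |\alpha-m/q|<q^{-\nu}\text{ for infinitely many reduced } m/q\}.$$
It takes every value in $[2,\infty]$. It equals $2$ for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational [7].

## II. Problem Formulation

The agents and the protocol are
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=-\mu F\sum_{j=1}^N a_{i,j}(k)[x_i(k)-x_j(k)],\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R$ and edge gains $a_{i,j}(k)\ge0$. Let $\mathcal L(k)$ be the Laplacian matrix. We use the assumptions of [3], [6], specialized to one input.

**Assumption (A)** The order is $n\ge2$, the pair $(A,B)$ is reachable, and $A$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one.

**Assumption (L)** For fixed $\overline\mu>\mu>0$ and all $k$,
$$\mathcal L(k)+\mathcal L(k)'\ge\overline\mu\,\mathcal L(k)'\mathcal L(k).\tag{2}$$

Since there is one input, the eigenvalues of $A$ are distinct. The gain of [6] is $F=B'XA$, where $X=A'XA>0$ and $B'XB\le1$. After changing coordinates and absorbing $B'XB$ into $\mu$, we may assume
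$$A'A=I,\qquad \|B\|=1,\qquad F=B'A.\tag{3}$$
This gain is used everywhere except in Theorem 2. Fix an integer $T_{\rm c}\ge2$ and a threshold $\underline a\in(0,1/\overline\mu]$.

**Definition 1** A graph sequence is *admissible* if (2) holds and, over any $T_{\rm c}$ consecutive steps, the edges of gain at least $\underline a$ form a connected graph when directions are ignored.

**Definition 2** Let $V(k)=\sum_i\|x_i(k)-x_{\rm av}(k)\|^2$, where $x_{\rm av}$ is the average state. The *consensus time* $\tau(N)$ is the least $k$ such that $V(k)\le V(0)/4$ for every admissible sequence on at most $N$ nodes and every initial state. If there is no such $k$, then $\tau(N)=\infty$.

Admissibility is shift-invariant, so $\sqrt V$ is at least halved every $\tau(N)$ steps. We work in the usual rotating frame (cf. [2]):
$$z_i(k)=A^{-k}x_i(k),\qquad b_k=A^{-k-1}B,\qquad y_i(k)=Fx_i(k)=b_k'z_i(k).$$
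Here $z_i(k+1)=z_i(k)+b_ku_i(k)$ and $u=-\mu\mathcal Ly$. The next lemma is the standard dissipation estimate; compare [1], [3].

**Lemma 1** *Under Assumptions (A) and (L), each graph is balanced, with weighted degrees at most $2/\overline\mu$, and*
$$V(k)-V(k+1)\ge c\Big[\|u(k)\|^2+\sum_{i,j}a_{i,j}(k)\,|y_i(k)-y_j(k)|^2\Big].\tag{4}$$

*Proof:* The matrix $\mathcal L+\mathcal L'\ge0$ has zero quadratic form at the all-ones vector $\mathbf 1$, so $\mathcal L'\mathbf 1=0$. The diagonal of (2) gives $2\mathcal L_{ii}\ge\overline\mu\mathcal L_{ii}^2$. By balance the average of the $z_i$ is constant, and
$$V(k)-V(k+1)=\|y\|^2-\|y-\mu\mathcal Ly\|^2\ge\mu(1-\mu/\overline\mu)\,y'(\mathcal L+\mathcal L')y.$$
The last quadratic form equals $\sum a_{i,j}(y_i-y_j)^2$ and is at least $\overline\mu\|\mathcal Ly\|^2$. $\square$

**Remark 1** Conversely, by the Cauchy–Schwarz inequality, every balanced graph with weighted degrees at most $1/\overline\mu$ satisfies (2). $\square$

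## III. Round-robin Graphs

Label $q\ge3$ agents by the residues modulo $q$. At time $k$, join $i$ and $k-i$ by an undirected edge of gain $a\in[\underline a,1/\overline\mu]$; an agent paired with itself is idle. Each graph is a matching and satisfies (2). The pairings at times $k$ and $k+1$ compose to $i\mapsto i+1$, so their union is connected. This *round-robin sequence* is therefore admissible.

**Lemma 2** *Let $m/q$ be reduced, $\varphi=\pi m/q$ and $\kappa=2\mu a$. For any gain $F$, define*
$$M(\varphi)=(W\otimes I_n)\begin{bmatrix}A&0\\0&A-\kappa BF\end{bmatrix},\qquad W=\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix}.\tag{5}$$
*For each $\zeta\in\mathbb R^{2n}$, the round-robin MAS has a solution with $V(k)=\frac q2\|M(\varphi)^k\zeta\|^2$.*

*Proof:* Put $\psi_i(k)=(2i-k)\varphi$, which is well defined modulo $2\pi$. Suppose that
$$x_i(k)=\zeta_1\cos\psi_i(k)+\zeta_2\sin\psi_i(k).$$
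The partner of $i$ has phase $-\psi_i(k)$, so
$$x_i(k+1)=A\zeta_1\cos\psi_i(k)+(A-\kappa BF)\zeta_2\sin\psi_i(k).$$
Substituting $\psi_i(k)=\psi_i(k+1)+\varphi$ restores the assumed form, with $\zeta=(\zeta_1,\zeta_2)$ replaced by $M(\varphi)\zeta$. Since $q\ge3$, both $\sum_ie^{\mathrm i\psi_i}$ and $\sum_ie^{2\mathrm i\psi_i}$ vanish, which gives the formula for $V$. $\square$

**Remark 2** The construction rests on the fact that the chords of a regular $q$-gon have only $q$ directions, familiar from the slope problem [8]. If the polygon turns by $\pi m/q$ per step, the round-robin sequence joins exactly those agents whose outputs coincide. $\square$

The lower bound follows by perturbing this situation.

**Theorem 1** *Under Assumptions (A) and (L), let $\lambda_1\ne\lambda_2$ be eigenvalues of $A$, with $\lambda_1/\lambda_2=e^{2\pi\mathrm i\alpha}$. If $\alpha$ is rational with denominator $q$, then $\tau(q)=\infty$. Otherwise there is $c>0$ such that*
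$$\tau(q)\ge c\,|\alpha-m/q|^{-2}\tag{6}$$
*for all reduced $m/q$ with $q\ge3$. Consequently $\limsup_{N\to\infty}\log\tau(N)/\log N\ge2\omega(\alpha)\ge4$. If $\omega(\alpha)=2$, then $\tau(N)\ge N^{4-o(1)}$.*

*Proof:* Take $a=\underline a$, so that $0<\kappa<2$. Since $A-\kappa BF=(I-\kappa BB')A$, we have $\|M(\varphi)\|\le1$ for every real $\varphi$. At $\varphi_0=\pi\alpha$, the orthogonal matrix $W\otimes A$ has the multiple eigenvalue
$$\lambda=e^{-\mathrm i\varphi_0}\lambda_1=e^{\mathrm i\varphi_0}\lambda_2.$$
The matrix $M(\varphi_0)$ differs from $W\otimes A$ by rank one, so it also has the eigenvalue $\lambda$.

For rational $\alpha$ with $q\ge3$, Lemma 2 now gives $\tau(q)=\infty$. For $q=2$, join two agents at even times only. The same argument applies to $A(A-\kappa BF)$, a rank-one perturbation of $A^2$.

Let $\alpha$ be irrational, and let $\nu(\varphi)$ be the mean of the eigenvalues of $M(\varphi)$ that split from $\lambda$. It equals $\operatorname{tr}(M\Pi)/\operatorname{tr}\Pi$, where $\Pi(\varphi)$ is their Riesz projection, so it is analytic near $\varphi_0$. The function $\operatorname{Re}[\bar\lambda\nu(\varphi)]$ is at most $1$ and equals $1$ at $\varphi_0$, so its derivative vanishes there. Hence $M(\varphi)$ has spectral radius at least $1-C(\varphi-\varphi_0)^2$. Enlarging $C$ makes this true for all $\varphi$. If $k=\tau(q)$ is finite, then $\|M(\pi m/q)^k\|\le1/2$ by Lemma 2, and Bernoulli's inequality gives (6).

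The bound on the upper limit follows from the definition of $\omega$. For each $N$, Dirichlet's theorem gives a reduced $m/q$ with $q\le N$ and $|\alpha-m/q|\le1/(qN)$. If $\omega(\alpha)=2$, this forces $q\ge N^{1-o(1)}$, and $\tau(N)\ge\tau(q)\ge cq^2N^2$. $\square$

The same graphs show that, for an oscillator, another fixed gain cannot help.

**Theorem 2** *Let $(A,B)$ satisfy Assumption (A), normalized as in (3). Let $F$ be arbitrary and $G(z)=F(zI-A)^{-1}B$. Suppose that (1) reaches consensus for every $N$, every admissible sequence and every initial state. Then*
$$\operatorname{Re}G(e^{\mathrm i\varphi})\ge-\overline\mu/(2\mu)\tag{7}$$
*whenever $e^{\mathrm i\varphi}$ is not an eigenvalue of $A$. If moreover $n=2$ and the eigenvalues are not real, then $\mu F=\mu_0B'A$ for some $\mu_0\in(0,\overline\mu)$.*

*Proof:* Take $a=1/\overline\mu$, so that $\kappa=2\mu/\overline\mu$. The spectral projections of $W$ have diagonal entries $1/2$. For real $z$, the determinant formula for a rank-one update therefore gives
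$$\det[zI-M(\varphi)]=|\det(ze^{\mathrm i\varphi}I-A)|^2\,[1+\kappa\operatorname{Re}G(ze^{\mathrm i\varphi})].\tag{8}$$
If (7) fails, it fails on an interval, and hence at some $\varphi=\pi m/q$ with $m/q$ reduced and $q\ge3$. There $\det(I-M)<0$, so $M$ has a real eigenvalue greater than $1$. By Lemma 2 this contradicts consensus.

Now let $n=2$, with eigenvalues $e^{\pm\mathrm i\theta}$, and write $F=h'A$. If $\Pi$ is the spectral projection of $A$ for $e^{\mathrm i\theta}$, then
$$\operatorname{Re}G(e^{\mathrm i\varphi})=\frac{h'\operatorname{Im}(\Pi B)}{\varphi-\theta}+O(1)\qquad(\varphi\to\theta).$$
By (7) the numerator vanishes. The vector $\operatorname{Im}(\Pi B)$ is nonzero and orthogonal to $B$, so $h=h_0B$ for a scalar $h_0$. Consensus of two permanently joined agents requires $|\det(A-\kappa BF)|=|1-\kappa h_0|<1$. Thus $0<\mu h_0<\overline\mu$. $\square$

**Example 1** Let $A$ rotate by one radian, with $a=\overline\mu=1$ and $\mu=1/2$. By (8), a number $z\in(0,1)$ is an eigenvalue of $M(\varphi)$ exactly when
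$$(1-z^2)\left[|ze^{\mathrm i(\varphi-1)}-1|^{-2}+|ze^{\mathrm i(\varphi+1)}-1|^{-2}\right]=2.$$
For $\varphi$ near $1$ there is a root with $1-z\sim(\varphi-1)^2$. The choice $m/q=113/355$ gives $|\varphi-1|\approx8.5\times10^{-8}$. So $355$ such agents can need about $10^{14}$ steps to halve their error, although their graph is connected over any two consecutive steps.

## IV. General Admissible Graphs

We first translate slow convergence into geometry. Call $[wT_{\rm c},(w+1)T_{\rm c})$ *window* $w$, and put
$$|p|_w:=\min\{|b_k'p|:\ k\text{ in window }w\},\qquad \Delta:=4T_{\rm c}/(\underline a\,\overline\mu).$$
The function $|\cdot|_w$ is even and 1-Lipschitz.

**Definition 3** A *slow motion* of $N$ nodes, with horizon $H$ and spread $D$, consists of points $p_i(w)\in\mathbb R^n$, numbers $e_i(w)\ge1$, and connected graphs $\Gamma_w$ of degree at most $\Delta$, for $0\le w<H$, such that:

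- (a) $\|p_i(w+1)-p_i(w)\|\le e_i(w)$ and $\sum_{i,w}e_i(w)\le2NH$;
- (b) $|p_i(w)-p_j(w)|_w\le e_i(w)+e_j(w)$ for each edge $\{i,j\}$ of $\Gamma_w$;
- (c) for each $w$, the diameter of $\{p_i(w)\}_i$ lies in $[D,H]$.

**Lemma 3** *Under Assumptions (A) and (L), there is $c_0>0$ such that, for each integer $H$ with $N\le H<\tau(N)/T_{\rm c}$, a slow motion of at most $N$ nodes exists with horizon $H$ and spread $c_0\sqrt H$.*

*Proof:* Take an admissible sequence on $N_0\le N$ nodes and a solution with $V(HT_{\rm c})>V(0)/4$. Let $p_i(w)=z_i(wT_{\rm c})$, and let $\Gamma_w$ consist of the edges of gain at least $\underline a$ in window $w$. Its degree is at most $\Delta$ by Lemma 1. Put
$$e_i(w)=1+\sum_{k\text{ in window }w}\Big(|u_i(k)|+\max_{j:\,a_{i,j}(k)\ge\underline a}|y_i(k)-y_j(k)|\Big),$$
where an empty maximum is zero. This gives (b) and the first part of (a).

By (4), $\sum_{i,w}(e_i(w)-1)^2\le C_1V(0)$ for a constant $C_1\ge4$. Scale the solution so that $V(0)=N_0H/C_1$. The Cauchy–Schwarz inequality gives the rest of (a). The diameter lies between $\sqrt{V/N_0}$ and $2\sqrt V$, and $V$ is nonincreasing. Hence (c) holds with $c_0=(4C_1)^{-1/2}$. $\square$

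**Remark 3** Suppose that the graphs have dwell time at least $n$. After lengthening the windows by $2n$ steps, each window is connected by edges that last $n$ consecutive steps. By reachability, $\|p_i-p_j\|\le C(e_i+e_j)$ on these edges. Summing along a path and averaging over $w$ gives $D\le CN$, so the consensus time for this subclass is $O(N^2)$. Without a dwell time, an edge can be long as long as it is nearly orthogonal to $b_k$. $\square$

The next lemma limits how often this can happen. The *frequency* of an event on an interval of windows is the fraction of those windows in which it occurs. We say that condition $E(s,K)$ holds if, on every interval of $t\le H$ windows, and for all $p\ne0$ and $\rho>0$,
$$\text{frequency of }\{|p|_w\le\rho\}\ \le\ K\left(\rho/\|p\|+t^{-s/(1-s)}\right).\tag{9}$$

**Lemma 4** *Let Assumption (A) hold.*

*(i) If $n=2$, the eigenvalues are $e^{\pm\mathrm i\pi\alpha}$ with $\alpha$ irrational, and $0<s<1/\omega(\alpha)$, then $E(s,K)$ holds with $K$ independent of $H$.*

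*(ii) Let $n=2d$, with eigenvalues $e^{\pm\mathrm i\theta_1},\dots,e^{\pm\mathrm i\theta_d}$. For almost every $\theta\in(0,\pi)^d$ and every $\gamma>0$, condition $E(1/(d+1),C_\gamma H^\gamma)$ holds.*

*Proof:* Take $\|p\|=1$. It suffices to count the indices $k$ with $|b_k'p|\le\rho$ among $t_1=tT_{\rm c}$ consecutive ones.

(i) This is a classical discrepancy argument [9]. The condition places $k\alpha$ modulo $1$ in an arc of length $\rho$. Choose a reduced $m/q$ with $q\le t_1$ and $|\alpha-m/q|\le1/(qt_1)$. Since $|\alpha-m/q|\ge cq^{-1/s}$, we have $q\ge ct^{s/(1-s)}$. Any $q$ consecutive points $k\alpha$ lie within $1/q$ of $q$ equally spaced points, so at most $q\rho+3$ of them fall in the arc. The total count is at most $2t_1(\rho+3/q)$.

(ii) Here $b_k'p=\Phi(k\theta)$, where $\Phi(\psi)=\sum_lh_l\cos(\psi_l+\chi_l)$. Reachability gives $c\le\max_lh_l\le C$. Relabel so that $h_1\ge h_2\ge\cdots\ge0$. For $0<\gamma<1$, we claim that the subset $\{|\Phi|\le\rho\}$ of the torus has measure at most $C_\gamma\rho^{1-\gamma}$.

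We may assume $\rho\le h_1/4$. If $d=1$ or $h_2\le h_1/(2d)$, then $|\cos(\psi_1+\chi_1)|\le3/4$ on this set, and integration in $\psi_1$ gives $O(\rho)$. Otherwise the first two summands, viewed as independent random variables, have densities bounded in each $L^\nu$ with $1\le\nu<2$. By Young's inequality, the density of $\Phi$ is bounded in each $L^\nu$ with $\nu<\infty$. Hölder's inequality proves the claim.

By the Borel–Cantelli lemma, for almost every $\theta$ and every $\gamma$, any $t_1$ consecutive points $k\theta$ are $h$-separated on the torus, with $h=ct^{-(1+\gamma)/d}$. Since $\Phi$ is uniformly Lipschitz, comparing volumes bounds the count by
$$Ch^{-d}(\rho+h)^{1-\gamma}\le Ct^{1+3\gamma}(\rho+t^{-1/d}).$$
As $\gamma$ is arbitrary, (ii) follows. $\square$

The key estimate says that a slow motion has spread at most about $N^{1/s}$. Counting nearly aligned pairs of nodes is not enough for this. We instead count nearly aligned pairs of clusters, and merge clusters one scale at a time. The covering cost below is a variant of Hausdorff content. Averaging aligned pairs over directions is the idea behind Kaufman's proof of the projection theorem [10].

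**Lemma 5** *Let $0<s\le1/2$ and $K\ge1$. Let $H$ be a power of two, put $\ell=1+\log_2H$, and assume $E(s,K)$. Every slow motion of $N$ nodes with horizon $H$ and spread $D\ge3$ satisfies*
$$(D/3)^{s-3/J}\le(CK\ell^2)^JN\qquad\text{for all integers }J\ge1,\tag{10}$$
*where $C$ depends only on $\Delta$.*

*Proof:* Let $\Lambda=(D/3)^{1/J}$. A ball $Q$ has center $c_Q$ and radius $\rho_Q$. At resolution $\epsilon\ge1$, a ball of radius $\rho\ge\epsilon$ is given the cost
$$\phi_\epsilon(\rho)=\min\{\epsilon^{s-1}\rho,\ \Lambda^{1-s}\rho^s\}.$$
The two branches meet at $\rho=\Lambda\epsilon$. Note that $\phi_\epsilon(\rho)\ge\rho^s$, with equality at $\rho=\epsilon$, and that $\phi_\epsilon(v\rho)\le v\phi_\epsilon(\rho)$ for $v\ge1$.

Let $g_w(\epsilon)$ be the least total cost of covering $\{p_i(w)\}_i$ by such balls, and let $g(\epsilon)$ be its mean over $w$. We will prove that
$$g(r)\le CK\ell^2\,[g(\epsilon)+\Lambda^3N]\qquad\text{whenever } r:=\Lambda\epsilon\le D/3.\tag{11}$$
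Since $g(1)\le N$ and $g(D/3)\ge(D/3)^s$, iterating (11) $J$ times gives (10).

If $r^s\le\Lambda^2$, then (11) follows by giving each node its own ball. Assume therefore that $r^s>\Lambda^2$, and set
$$\delta=\Lambda r^{-s}<1,\qquad\beta=\delta^{1/s},\qquad\eta=1/(800K\ell).$$

*Step 1: Blocks.* A *scale* is a number $R\in\{r,2r,4r,\dots\}$ with $R\le H$. There are at most $\ell$ scales. Let $t_R$ be the largest power of two not exceeding $R^{1-s}$, and split $[0,H)$ into *$R$-blocks* of $t_R$ windows. These partitions are nested. On an $R$-block, the bound in (9) is at most $K(\rho/\|p\|+2R^{-s})$.

In each block $I$, choose a window minimizing $g_w(\epsilon)$. Let $p_i^I$ be the positions in that window, and let $\mathcal C_I$ be an optimal cover of them. Assign each node $i$ to a ball of $\mathcal C_I$ containing $p_i^I$. With $d_i^I=\sum_{w\in I}e_i(w)$, we have
$$\|p_i(w)-p_i^I\|\le d_i^I,\qquad e_i(w)\le d_i^I\qquad(w\in I).\tag{12}$$

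Call a subfamily $\mathcal F$ of $\mathcal C_I$ *light* at scale $R$ if $\sum_{\mathcal F}\rho_Q^s\le\Lambda^{1-s}R^s$. Using $\rho_Q\ge\epsilon$ and $\beta^{1-s}\le\delta$, a light family satisfies
$$|\mathcal F|\le\delta R^s,\qquad|\{Q\in\mathcal F:\rho_Q\ge\beta R\}|\le\epsilon^s,\qquad\sum_{\mathcal F}\min\{\rho_Q,\beta R\}\le\Lambda\delta R.\tag{13}$$

*Step 2: Flagged nodes.* Let $\sigma_R=R^{1-s}/(\Lambda\delta)$. Then $\sigma_R\le R$ and $\sigma_r\le\epsilon$. Node $i$ is *flagged* in window $w$ if, for some scale $R$ and the $R$-block $I\ni w$, one of the following holds:

- (F1) $d_i^I>\sigma_R$.
- (F2) The balls of $\mathcal C_I$ meeting $\mathbb B(p_i^I,20R)$ form a light family, and one of them satisfies
$$\|c_Q-p_i^I\|\ge R,\qquad|c_Q-p_i^I|_w\le5d_i^I+\Lambda\min\{\rho_Q,\beta R\}.$$

Put $v=d_i^I/t_R\ge1$, so that $d_i^I\le vR^{1-s}$. Condition (F1) forces $\Lambda\delta v>1$. By (9) and (13), the frequency of (F2) on $I$ is at most $K[(5v+2)\delta+\Lambda^2\delta]$. Together they have frequency at most $9K\Lambda^2\delta v$. By (a), the number $f(w)$ of flagged nodes thus satisfies
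$$\frac1H\sum_wf(w)\le18K\ell\Lambda^3r^{-s}N.\tag{14}$$

*Step 3: A coarser cover.* Fix an $r$-block $I_r$, and let $I_R$ be the $R$-block containing it. For $\xi\in\mathbb R^n$, let $\mathcal F_R(\xi)$ consist of the balls of $\mathcal C_{I_R}$ that meet $\mathbb B(\xi,40R)$. Call $\xi$ *sparse* if at every scale $R$:

- (S1) $\|\xi-c_Q\|>41\rho_Q$ for all $Q\in\mathcal C_{I_R}$ with $\rho_Q\ge r$;
- (S2) $\sum_{\mathcal F_R(\xi)}\phi_\epsilon(\rho_Q)\le\eta\,\phi_r(R)$.

Under (S1), all balls of $\mathcal F_R(\xi)$ have radius less than $R$.

Fix $R$ and $w\in I_r$, and recall that $\mathcal C_{I_R}$ costs at most $g_w(\epsilon)$. For $\rho\ge r$ we have $\phi_r(41\rho)\le41\phi_\epsilon(\rho)$. So the points violating (S1) can be covered at resolution $r$ with cost at most $41g_w(\epsilon)$.

Among the points that satisfy (S1) but violate (S2), choose a maximal set with mutual distances greater than $84R$. Their families $\mathcal F_R$ are disjoint, so there are at most $g_w(\epsilon)/(\eta\phi_r(R))$ of them. Balls of radius $84R$ around them cover all such points, with cost at most $84g_w(\epsilon)/\eta$. Summing over the scales, all non-sparse points are covered with cost at most $125\ell g_w(\epsilon)/\eta$.

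Among the sparse points $p_i^{I_r}$ with $d_i^{I_r}\le\sigma_r$, choose a maximal set $Y$ with mutual distances greater than $2r$. An unflagged node is within $r$ of $p_i^{I_r}$. Hence all nodes in window $w$ are covered by the doubles of the balls above, balls of radius $3r$ around $Y$, and balls of radius $r$ around the flagged nodes. This gives
$$g_w(r)\le250\ell g_w(\epsilon)/\eta+r^s\,[f(w)+3|Y|]\qquad(w\in I_r).\tag{15}$$

*Step 4: Sparse points need flagged nodes.* Fix $\xi\in Y$. We claim that, in at least half of the windows of $I_r$, the ball $\mathbb B(\xi,r)$ contains a node that is flagged or adjacent in $\Gamma_w$ to a flagged node.

Write $\mathcal F_R=\mathcal F_R(\xi)$. By (S2), this family is light and satisfies (13) with an extra factor $\eta$ on each right side. The two branches of the cost also give
$$\sum_{Q\in\mathcal F_R,\ \rho_Q\le r}\rho_Q\le\eta\Lambda^{s-1}R,\qquad\sum_{Q\in\mathcal F_R,\ \rho_Q>r}\rho_Q\le\eta R.\tag{16}$$
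The second bound uses $\rho_Q/R\le(\rho_Q/R)^s$. In particular,
$$\sum_{P\in\mathcal F_r}\rho_P\le\eta\Lambda^s\epsilon\le\eta r,\qquad|\mathcal F_r|\le\eta\Lambda^s.\tag{17}$$

Consider a window $w\in I_r$ in which $\mathbb B(\xi,r)$ contains no node of the claimed kind. The node defining $\xi$ lies in this ball. Some node lies outside it, because $D\ge3r$. Follow a path in $\Gamma_w$ from the former until it first leaves the ball, through an edge from $i$ to $j$. No node of this path is flagged, so each has $d^{I_R}\le\sigma_R$ at every scale. There are three cases.

*Case 1: $\|p_j(w)-\xi\|\le8r$.* The balls of $\mathcal C_{I_r}$ assigned to the nodes of the path belong to $\mathcal F_r$. By (b) and (12), consecutive ones satisfy
$$|c_P-c_Q|_w\le\rho_P+\rho_Q+4\epsilon\le3(\rho_P+\rho_Q).$$
By (17), the first center is within $\eta r$ of $\xi$, and the last is within $2\eta r$ of $p_j(w)$. They are thus at least $r/2$ apart.

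Let $S(w)$ be the sum of $\|c_P-c_Q\|$ over all pairs in $\mathcal F_r$ with $|c_P-c_Q|_w\le3(\rho_P+\rho_Q)$. Removing loops from the sequence of balls shows that $S(w)\ge r/2$. All these distances are at most $82r$. By (9) and (17), the mean of $S$ on $I_r$ is at most
$$K\sum_{P,Q\in\mathcal F_r}\left[3(\rho_P+\rho_Q)+164r^{1-s}\right]\le K\eta^2\Lambda^{2s}(6\epsilon+164r^{1-s})\le170K\eta r.$$
Here we used $\Lambda^{2s}\le\Lambda\le r^s$. By Markov's inequality, Case 1 has frequency at most $340K\eta$.

In the remaining cases, $8R<\|p_j(w)-\xi\|\le16R$ for some scale $R$, by (c). Let $Q$ be the ball of $\mathcal C_{I_R}$ assigned to $j$. Then $Q\in\mathcal F_R$ and $\|c_Q-\xi\|\ge6R$.

*Case 2: $\rho_Q\ge\beta R$.* Let $P\in\mathcal F_r$ be the ball of $\mathcal C_{I_r}$ assigned to $i$. Its center is within $3r$ of $\xi$, so $\|c_P-c_Q\|\ge R$. By (b) and (12),
$$|c_P-c_Q|_w\le\rho_P+\rho_Q+2\epsilon+2\sigma_R\le4\rho_P\rho_Q/\epsilon+2\sigma_R.$$
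We use this when $\rho_Q\le r$. When $\rho_Q>r$, we use instead
$$|\xi-c_Q|_w\le r+\epsilon+\rho_Q+2\sigma_R\le3\rho_Q+2\sigma_R.$$
Apply (9) on $I_r$ to these events and sum over $P\in\mathcal F_r$ and $Q\in\mathcal F_R$. The frequency of Case 2 at scale $R$ is at most
$$K\Big[4\sum_P\sum_{\rho_Q\le r}\frac{\rho_P\rho_Q}{\epsilon R}+3\sum_{\rho_Q>r}\frac{\rho_Q}R+2\Lambda^s\sum_{\rho_Q\ge\beta R}\Big(\frac{\sigma_R}R+r^{-s}\Big)\Big].$$
By (16), (17) and (13), the three sums are at most $\eta^2\Lambda^{2s-1}$, $\eta$ and $\eta(\Lambda^{-1}+\Lambda^{-s})$. Over all scales, Case 2 therefore has frequency at most $11K\ell\eta$.

*Case 3: $\rho_Q<\beta R$.* We show that the faster of $i$ and $j$ is flagged, so this case cannot occur. Write $I=I_R$, and let $P$ now be the ball of $\mathcal C_I$ assigned to $i$. We have
$$\|p_i^I-\xi\|\le2R,\qquad7R\le\|p_j^I-\xi\|\le17R,\qquad|p_i^I-p_j^I|_w\le2(d_i^I+d_j^I).$$
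The families in (F2) for $i$ and $j$ are contained in $\mathcal F_R$, so they are light. Both contain $P$ and $Q$. Also $\|c_Q-p_i^I\|\ge R$ and $\|c_P-p_j^I\|\ge R$.

If $d_i^I\ge d_j^I$, then $|c_Q-p_i^I|_w\le4d_i^I+\rho_Q$, and $i$ is flagged.

Suppose that $d_j^I>d_i^I$. Since $\|\xi-c_P\|\le r+d_i^I+\rho_P$, condition (S1) forces $\rho_P<\max\{r,d_i^I\}$. Moreover $\epsilon\le\rho_P$ and $\epsilon\le\rho_Q<\beta R$, so $r\le\Lambda\min\{\rho_P,\beta R\}$. Hence
$$|c_P-p_j^I|_w\le4d_j^I+\rho_P\le5d_j^I+\Lambda\min\{\rho_P,\beta R\},$$
and $j$ is flagged.

The three cases have total frequency at most $351K\ell\eta<1/2$, which proves the claim.

*Step 5: Counting.* The balls $\mathbb B(\xi,r)$ with $\xi\in Y$ are disjoint. At most $(\Delta+1)f(w)$ nodes are flagged or adjacent to a flagged node. By Step 4, $|Y|$ is at most $2(\Delta+1)$ times the mean of $f$ on $I_r$. Substituting into (15), averaging over all windows and using (14) gives (11). $\square$

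We can now state the main result.

**Theorem 3** *Let Assumptions (A) and (L) hold, with the gain (3) and fixed $T_{\rm c}\ge2$ and $\underline a$.*

*(i) Let $n=2$, with eigenvalues $e^{\pm\mathrm i\pi\alpha}$ and $\alpha$ irrational. Then $\tau(N)$ is finite for every $N$, and*
$$\limsup_{N\to\infty}\frac{\log\tau(N)}{\log N}=2\,\omega(\alpha).\tag{18}$$
*If $\omega(\alpha)=2$, and in particular for almost every $\alpha$, then $\tau(N)=N^{4+o(1)}$.*

*(ii) Let $n=2d$, with eigenvalues $e^{\pm\mathrm i\theta_l}$. For almost every $\theta\in(0,\pi)^d$,*
$$N^{4-o(1)}\le\tau(N)\le N^{n+2+o(1)}.$$

*Proof:* The lower bounds follow from Theorem 1, applied to a conjugate pair of eigenvalues.

Suppose that $E(s,C_\gamma H^\gamma)$ holds for all $\gamma>0$. Let $H$ be a sufficiently large power of two with $N\le H<\tau(N)/T_{\rm c}$. Lemmas 3 and 5 give
$$H^{(s-3/J)/2}\le C_{J,\gamma}H^{2\gamma J}N.$$
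Choosing first $J$ large and then $\gamma$ small yields $\tau(N)\le N^{2/s+o(1)}$. Lemma 4 allows any $s<1/\omega(\alpha)$ in (i), and $s=1/(d+1)$ in (ii). This proves the upper bounds.

It remains to prove finiteness in (i) when $\omega(\alpha)=\infty$. Fix an integer $t>N^2$. If $\tau(N)=\infty$, Lemma 3 gives slow motions with $t$ dividing $H$ and with $D$ arbitrarily large. On some run of $t$ windows, the $e_i(w)$ sum to at most $2Nt$. Each $\Gamma_w$ has an edge of length at least $D/N$, and some pair of nodes is such an edge in two windows of the run. Its difference $p$ in the first of them satisfies
$$\|p\|\ge D/N,\qquad|b_k'p|\le4Nt,\qquad|b_l'p|\le4Nt,$$
for some $k,l$ with $0<l-k<tT_{\rm c}$. Since $|\det[b_k\ \ b_l]|=|\sin\pi(l-k)\alpha|$ is bounded away from zero over this finite range, $D$ is bounded. This is a contradiction. $\square$

**Remark 4** By Theorem 2, any static gain that synchronizes these oscillators over all admissible sequences of all sizes is the gain (3), up to the choice of $\mu\in(0,\overline\mu)$. So (18) holds for every such gain. Gains tuned to $N$ and dynamic protocols are not covered. $\square$

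**Example 2** For $\alpha=\sqrt2-1$, the consensus time is $N^{4+o(1)}$. For the Liouville number $\alpha=\sum_{l\ge1}10^{-l!}$, convergence is exponential for each $N$, yet $\tau(N)$ is bounded by no polynomial. For the agent of Example 1, the exponent in (18) is $2\omega(1/\pi)=2\omega(\pi)$. The bound $\omega(\pi)<7.11$ of [11] makes it finite, and the equality $\omega(\pi)=2$ stated in the preprint [12] makes it exactly $4$.

## V. Conclusion

At an irrational frequency ratio, harmonic oscillators reach consensus over every admissible graph sequence, but the absence of a dwell time has a cost. At almost every frequency it raises the worst-case time from $O(N^2)$ to $N^{4+o(1)}$. In general the upper growth exponent is twice the irrationality exponent, and round-robin graphs attain it. We have not determined the $N^{o(1)}$ factor, the dependence on $T_{\rm c}$, or the exact exponent for agents of order greater than two.
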